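\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\reflect}[2]{R_{(#1,#2)}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Vol}{Vol}
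\DeclareMathOperator{\Dist}{Dist}

\title{Splitting the Looking Glass: A Short Proof that\\ Deep Narrow Networks are Lasso Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeger and Pilanci showed that training a deep narrow network with absolute value activation, of any depth and input dimension, is equivalent to a Lasso problem with a finite dictionary. We give a self-contained proof of about one page that uses no duality and treats all layers at once. With its activation signs fixed, a unit is jointly linear in its first-layer weight and all of its biases, so it splits into extreme rays of a cone at no cost. The proof gives the whole dictionary in closed form at every depth and recovers the volume and reflection features of $3$-layer networks. We also restore a missing entry in the printed $3$-layer index set and clarify in which sense the complexity of reflections grows linearly with depth.
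\end{abstract}

\section{Introduction}

Several non-convex training problems are now known to have exact convex reformulations. The known proofs for deep narrow networks analyze a dual constraint one layer at a time, and the case analysis grows with each layer. This raises a question:
\begin{quote}
\textbf{\textit{Is there one direct reason, the same at every depth, why a deep narrow network is a Lasso model?}}
\end{quote}
We give such a reason. \textbf{On the training data, every normalized unit is a constant plus a convex combination of units from a fixed finite list.}

Following \cite{ZP}, a \emph{deep narrow network} of depth $L\ge2$ with $m$ units is the function of $\x\in\R^{1\times d}$ given by
\begin{equation}\label{eq:net}
F(\x;\theta)=\sum_{i=1}^m\Big|\cdots\big|\,|\x\W^{(i,1)}+b^{(i,1)}|\,w^{(i,2)}+b^{(i,2)}\big|\cdots w^{(i,L-1)}+b^{(i,L-1)}\Big|\,\alpha_i+\xi .
\end{equation}
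Here $\W^{(i,1)}\in\R^d$, and the other parameters in $\theta$ are scalars. Given samples $\x_1,\dots,\x_N$, which form the rows of $\X$, labels $\y\in\R^N$ and $\beta>0$, the \emph{training problem} is
\begin{equation}\label{eq:train}
\min_\theta\ \frac12\|F(\X;\theta)-\y\|_2^2+\frac{\beta}{L}\sum_{i=1}^m\Big(|\alpha_i|^L+\|\W^{(i,1)}\|_1^L+\sum_{l=2}^{L-1}|w^{(i,l)}|^L\Big).
\end{equation}
A finite \emph{dictionary} of functions $f_j$ defines a matrix $\A_{n,j}=f_j(\x_n)$ and a \emph{Lasso problem}
\begin{equation}\label{eq:lasso}
\min_{\z,\xi}\ \frac12\|\A\z+\xi\one-\y\|_2^2+\beta\|\z\|_1 .
\end{equation}
We call the two problems \emph{equivalent} if, whenever $(\z^*,\xi^*)$ solves \eqref{eq:lasso} and $m\ge\|\z^*\|_0$, their optimal values agree and $\sum_jz_j^*f_j+\xi^*$ is the function computed by an optimal network.

\textbf{Significance:} The main theorem of \cite{ZP} asserts this equivalence for all $L$ and $d$, with an explicit dictionary for $L=3$. Our proof needs only linear algebra and the AM--GM inequality. It also identifies the full dictionary for $L>3$, whose analysis \cite{ZP} leaves open.

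\subsection{Related Work}

Pilanci and Ergen \cite{PE} convexified $2$-layer ReLU networks using duality and cones of constant activation pattern. Pilanci \cite{P} obtained Lasso dictionaries of wedge products from the extreme points that arise in the dual constraint. The use of generalized cross products, and of basis vectors as extra data points, comes from that work. Zeger et al.\ \cite{Mirrors} found reflection features for $1$-D data, and \cite{ZP} extended them to all dimensions. See \cite{Survey} for a recent survey. We know of no proof of the theorem of \cite{ZP} other than the original one.

Primal arguments are familiar for $2$-layer networks. De Dios and Bruna \cite{DB} and Mishkin et al.\ \cite{MSP} use linearity on an activation cone to merge neurons. Nakhleh and Nowak \cite{NN} reduce $l_p$-regularized training, $p<1$, to the vertices of a polytope. We use the same linearity to split units. The rescaling step is standard \cite{NTS} and also appears in \cite{ZP}. What we add is the choice of cone: it is taken in the joint space of the weight and \emph{all} biases of a deep unit, so that no bias has to be eliminated.

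\subsection{Contributions}
\begin{itemize}
\item A short proof of the Lasso equivalence for all depths and input dimensions, with a closed-form dictionary (Theorem~\ref{thm:deep}). The entire proof is Appendix~\ref{app:main}.
\item A derivation of the $3$-layer volume and distance features from that dictionary by one elimination step (Theorem~\ref{thm:three}).
\item A short proof that the breakplanes of data features lie at reflections nested at most $L-2$ deep, together with an analysis of the order $2(L-3)$ stated in \cite{ZP} (Theorem~\ref{thm:sym}).
\end{itemize}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $e_k$ for the canonical basis vectors, and $\|\z\|_0$ for the size of the support of $\z$. We set $\sign(0)=1$. The reflection of $\bp$ about $\ba$ is $\reflect{\bp}{\ba}=2\ba-\bp$. When a weight $\w$ is understood, $\cH_\bp=\{\x:(\x-\bp)\w=0\}$. Throughout, $K=L-1$ and $D=d+K$. No rank or general position assumption is made on the data.

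\section{Background: Cross Products and Cones}

The \emph{generalized cross product} $\bu=\bu_1\times\cdots\times\bu_{d-1}\in\R^d$ is defined by $\langle\x,\bu\rangle=\det(\x,\bu_1,\dots,\bu_{d-1})$ for all $\x$. For $d=1$ it equals $1$. If the $\bu_k$ are linearly independent, then $\bu$ spans their orthogonal complement. Unsigned volumes of parallelotopes satisfy
\begin{equation}\label{eq:vol}
\Vol(\x,\bu_1,\dots,\bu_{d-1})=|\langle\x,\bu\rangle|,
\end{equation}
which in geometric algebra is written $|{\star}(\x\wedge\bu_1\wedge\cdots\wedge\bu_{d-1})|$.

We use one classical fact about cones, which goes back to Minkowski; see \cite{MR} for this and for Rockafellar's related theorem on elementary vectors. The standard short proof is included in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:cone}
Let $\bv_1,\dots,\bv_M$ span $\R^D$, and let $C=\{\phi:\langle\bv_i,\phi\rangle\ge0\text{ for all }i\}$. Call $\psi\in C$ \emph{extreme} if the $\bv_i$ orthogonal to $\psi$ have rank $D-1$. Every nonzero $\phi\in C$ is a finite sum of extreme vectors.
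\end{lemma}

\section{Prior work on deep narrow networks}\label{sec:prior}

For $\phi=(\w,b_1,\dots,b_K)\in\R^D$, define the \emph{feature function} $f_\phi$ by
\begin{equation}\label{eq:feature}
h_0(\x)=\x\w,\qquad h_l(\x)=|h_{l-1}(\x)+b_l|\quad(l\in[K]),\qquad f_\phi=h_K .
\end{equation}
We call $\w$ the \emph{weight} of $\phi$. A \emph{breakplane} is a hyperplane across which the gradient of $f_\phi$ changes. We say that $f_\phi$ is a \emph{data feature} with \emph{anchors} $\ba_1,\dots,\ba_K$ if $b_l=-h_{l-1}(\ba_l)$ for all $l$. Here $\ba_2,\dots,\ba_K$ are samples, and $\ba_1$ is a sample or the midpoint of $\ba_2$ and a sample.

\begin{theorem}[{\cite[Theorem 4.4]{ZP}}]\label{thm:ZP}
For all $L$ and $d$, problem \eqref{eq:train} is equivalent to a Lasso problem whose dictionary is a finite set of feature functions containing a sub-library of data features.
\end{theorem}

Theorems 4.1 and 4.3 of \cite{ZP} make the dictionary explicit for $L=3$, and Theorem 4.5 there concerns reflections in the sub-library.

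The original proof first rescales the network and passes to the Fenchel dual. It maximizes the dual constraint over the biases one at a time by listing breakpoints. It then partitions the weight space by nested sign patterns, invokes an extreme point lemma from \cite{P}, dualizes again, and reconstructs a network. This is carried out for $L=3$ and outlined for larger $L$. We keep the rescaling and the reconstruction, and replace everything between them by Lemma~\ref{lem:split}. No result of \cite{ZP} or \cite{P} is used.

\section{Main Results}

We state the $3$-layer case first because it is the most concrete, although we deduce it from the general case. Proofs are in Appendices~\ref{app:main}--\ref{app:sym}.

\subsection{$3$-layer neural networks}

Let $\bp$ be a sample, and let $\ba$ be a sample or the midpoint of $\bp$ and a sample. Let $\bu_1,\dots,\bu_{d-1}$ be linearly independent members of
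\begin{equation}\label{eq:U}
\cU=\big\{\x_n-\ba,\ \ \x_n-\bp,\ \ \x_n-\reflect{\bp}{\ba}\ :\ n\in[N]\big\}\cup\{e_1,\dots,e_d\},
\end{equation}
and let $\w$ be their cross product divided by its $l_1$ norm. The index $j$ runs over all these choices.

\begin{theorem}\label{thm:three}
For $L=3$, problem \eqref{eq:train} is equivalent to the Lasso problem with features
\begin{equation}\label{eq:three}
\begin{aligned}
f_j(\x)&=\frac{\big|\Vol(\x-\ba,\bu_1,\dots,\bu_{d-1})-\Vol(\bp-\ba,\bu_1,\dots,\bu_{d-1})\big|}{\|\bu_1\times\cdots\times\bu_{d-1}\|_1}\\
&=\frac{\|\w\|_2}{\|\w\|_1}\,\Dist\big(\x,\ \cH_\bp\cup\cH_{\reflect{\bp}{\ba}}\big).
\end{aligned}
\end{equation}
In the reconstructed network, the unit for $f_j$ has first-layer weight parallel to $\w$, hence orthogonal to every $\bu_k$.
\end{theorem}

\textbf{Comparison to the original statement:} In the notation of \cite{ZP}, $\bp=\x_{j_0}$, $\ba=\x'_{j_1}$ and $\bu_k=\x_{j_{2k}}-\x'_{j_{2k+1}}$. The set \eqref{eq:U} and the two planes in \eqref{eq:three} are those obtained in the appendix of \cite{ZP}. The printed statement of Theorem 4.1 there leaves out the differences $\x_n-\bp$. Section~\ref{sec:example} shows that they are needed.

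\subsection{Deeper networks}

Opening the absolute values in $h_l(\x_n)$ gives $\pm(\x_n\w+b_1\pm b_2\pm\cdots\pm b_l)$. We therefore define the \emph{lifted data}
\[
\cV_L=\big\{(\x_n,1,s_2,\dots,s_l,0,\dots,0):n\in[N],\ l\in[K],\ s_2,\dots,s_l\in\{\pm1\}\big\}\cup\{e_1,\dots,e_d\}\subset\R^D .
\]

\begin{definition}\label{def:pinned}
A vector $\phi\in\R^D$ is \emph{pinned} if its weight has $l_1$ norm $1$, it is orthogonal to $D-1$ linearly independent members of $\cV_L$, and $f_\phi$ vanishes at some sample. The set of pinned vectors is $\cD_L$.
\end{definition}

Thus each pinned vector is, up to sign, a cross product of $D-1$ lifted data points divided by the $l_1$ norm of its first $d$ coordinates. In particular,
\[
|\cD_L|\le2\binom{d+N(2^{L-1}-1)}{d+L-2}.
\]

\begin{theorem}\label{thm:deep}
For all $L\ge2$ and $d\ge1$, problem \eqref{eq:train} is equivalent to the Lasso problem with dictionary $\{f_\phi:\phi\in\cD_L\}$. Moreover, if $\phi\in\cD_L$, then $(\phi,-f_\phi(\x_n))\in\cD_{L+1}$ for every $n\in[N]$.
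\end{theorem}

The second assertion supplies the sub-library. For $L=2$, every member of the dictionary has the form $|(\x-\x_n)\w|$ and is a data feature. For $L\ge3$, start from any feature in Theorem~\ref{thm:three}, whose anchors are $\ba$ and $\bp$, and append arbitrary samples as anchors $\ba_3,\dots,\ba_K$. All the resulting data features lie in the dictionary. So Theorem~\ref{thm:deep} contains Theorem~\ref{thm:ZP}.

\textbf{Other losses:} The proof never changes the predictions on $\X$. It therefore applies to any loss, convex or not, for which the Lasso problem has a solution. This includes minimum norm interpolation.

\textbf{Reflections:} There are two natural ways to measure an iterated reflection. In \cite{ZP}, a reflection of \emph{order} $k$ is obtained from a sample by $k$ steps, each of the form $\bc\mapsto\reflect{\bc}{\x_n}$ or $\bc\mapsto\reflect{\x_n}{\bc}$. One can instead allow both arguments to be reflections. We say that anchors have \emph{level} $0$, and that $\reflect{\bc}{\bc'}$ has level at most $k+1$ if $\bc$ and $\bc'$ have level at most $k$.

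\begin{theorem}[Multilevel symmetries]\label{thm:sym}
For every input dimension, the sub-library has the following properties.
\begin{enumerate}
\item[(a)] Every breakplane of a feature is $\cH_\bc$ for a point $\bc$ of level at most $L-2$. In particular, no reflections occur for $L=2$, and only single reflections occur for $L=3$.
\item[(b)] For each $L\ge4$ there are data for which some breakplane contains a reflection of order $2(L-3)$ and none of lower order.
\item[(c)] For $L=58$ there are data for which some breakplane contains no reflection of order at most $2(L-3)$.
\end{enumerate}
\end{theorem}

Theorem 4.5 of \cite{ZP} says that for $L>3$ the dictionary contains features with reflections of order up to $2(L-3)$. Part (b) confirms that this order is reached. The discussion and proof in \cite{ZP} also treat $2(L-3)$ as an upper bound for the whole sub-library. By (c), that reading is false, and (a) is a linear bound that does hold. The Lasso equivalence depends on none of these three statements.

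\section{A Numerical Example}\label{sec:example}

We show that Theorem~\ref{thm:three} fails if the differences $\x_n-\bp$ are removed from \eqref{eq:U}. Take the samples
\[
(-1,-1),\ (0,0),\ (2,2),\ (5,5),\ (1,3)\qquad\text{with labels}\qquad 1,\ 2,\ 0,\ 3,\ 0 .
\]
The single unit $\big||\x\w|-2\big|$ with $\w=(\frac12,\frac12)$ fits them exactly, so the optimal value of \eqref{eq:train} is at most $\beta$.

Suppose that $\sum_jz_jf_j+\xi$ fits them exactly with $\|\z\|_1\le1$. Consider a feature with $z_j\ne0$. By \eqref{eq:vol} it equals $\big||(\x-\ba)\w|-|(\bp-\ba)\w|\big|$, where we may assume $w_1+w_2\ge0$. The function $t\mapsto f_j(t,t)$ has slopes $\pm(w_1+w_2)$, of size at most $1$. The labels on the diagonal have slopes $1,-1,1$ on $[-1,0]$, $[0,2]$, $[2,5]$. Since $\|\z\|_1\le1$, the function $\sign(z_j)f_j(t,t)$ must have exactly these slopes. Hence $w_1+w_2=1$ and $\w\ge0$. The three breakpoints of $f_j(t,t)$ are equally spaced, and those in $(-1,5)$ are $0$ and $2$, so the third is $-2$. This gives $\ba\w=0$, $|\bp\w|=2$ and $z_j>0$.

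The sample $(2,2)$ now forces $\xi=0$, and $(1,3)$ forces $w_1+3w_2=2$. So $\w=(\frac12,\frac12)$, and the samples project to $-1,0,2,5,2$. None projects to $-2$. Therefore $\bp\w=2$, the point $\reflect{\bp}{\ba}$ is not a sample, and $\ba=(0,0)$. But then no nonzero vector $\x_n-\ba$, $\x_n-\reflect{\bp}{\ba}$ or $e_k$ is orthogonal to $\w$.

For the reduced dictionary, $\y$ therefore has some distance $\delta>0$ from the closed set $\{\A\z+\xi\one:\|\z\|_1\le1,\ \xi\in\R\}$. When $\beta<\delta^2/2$, the reduced Lasso problem has optimal value greater than $\beta$, and the equivalence fails.

\section{Conclusion}

The Lasso form of a deep narrow network follows from one observation: on each of finitely many cones, both the output of a unit and its cost are linear. The argument relies on scalar inner weights, which can be absorbed into the first layer, and on the $l_1$ penalty, which is piecewise linear. It does not cover wider units or the $l_2$ penalty.

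\appendix

\section{Deep narrow networks}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Induct on the size of the nonempty set $I(\phi)=\{i:\langle\bv_i,\phi\rangle>0\}$. If $\phi$ is not extreme, some $\eta\notin\R\phi$ is orthogonal to all $\bv_i$ with $i\notin I(\phi)$. Let $\lambda$ and $\mu$ be the least and greatest values of $\langle\bv_i,\eta\rangle/\langle\bv_i,\phi\rangle$ over $I(\phi)$. The nonzero vectors $\eta-\lambda\phi$ and $\mu\phi-\eta$ lie in $C$ and have smaller index sets, so they are sums of extreme vectors. They add up to $(\mu-\lambda)\phi$. Finally $\mu>\lambda$, since otherwise $\eta-\lambda\phi$ would be orthogonal to every $\bv_i$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
For every $\phi\in\R^D$ with weight $\w$, there are $\nu_\psi\ge0$ and $\kappa\in\R$ such that
\[
f_\phi(\X)=\sum_{\psi\in\cD_L}\nu_\psi f_\psi(\X)+\kappa\one,\qquad\sum_{\psi\in\cD_L}\nu_\psi=\|\w\|_1 .
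\]
\end{lemma}

\begin{proof}
We may assume $\phi\neq0$. In the computation of the numbers $|w_k|$ and $h_l(\x_n)$, $l\in[K]$, replace each absolute value $|u|$ by $su$, where $s$ is the sign that $u$ has at $\phi$. These $d+NK$ numbers become linear forms $\langle\bv_i,\cdot\rangle$ on $\R^D$, with $\bv_i\in\pm\cV_L$. The $\bv_i$ span $\R^D$, because those for $|w_1|,\dots,|w_d|,h_1(\x_1),\dots,h_K(\x_1)$ form a triangular matrix with diagonal entries $\pm1$.

Let $C$ be the cone on which all the forms are nonnegative. It contains $\phi$. Since $su\ge0$ implies $su=|u|$, each replacement in turn is valid at every point of $C$. Hence both $f_\psi(\X)$ and the $l_1$ norm of the weight of $\psi$ are linear in $\psi\in C$.

By Lemma~\ref{lem:cone}, it now suffices to treat an extreme vector $\psi\in C$. If its weight is zero, then $f_\psi$ is constant. Otherwise $\psi\notin\R e_D$. The $\bv_i$ orthogonal to $\psi$ span $\psi^\perp$, so one of them has a nonzero last coordinate. Only the forms for $h_K(\x_n)$ involve $b_K$, so $f_\psi(\x_n)=0$ for some $n$. Thus $\psi$, divided by the $l_1$ norm of its weight, is pinned.
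\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
\emph{From a network to a Lasso point.} Apply the identity $\big||u|a+b\big|=\big||ua|+\sign(a)b\big|$ to \eqref{eq:net}, from the outermost layer inward. The $i$th summand becomes $\alpha_if_{\phi_i}$, where $\phi_i$ has weight $\w_i=\W^{(i,1)}w^{(i,2)}\cdots w^{(i,L-1)}$. By the AM--GM inequality, the penalty in \eqref{eq:train} is at least $\beta\sum_i|\alpha_i|\|\w_i\|_1$. Split each $f_{\phi_i}(\X)$ by Lemma~\ref{lem:split} and collect terms. This gives
\[
F(\X;\theta)=\A\z+\xi'\one\qquad\text{with}\qquad\|\z\|_1\le\sum_i|\alpha_i|\|\w_i\|_1 .
\]
So every network has objective at least the optimal Lasso value.

\emph{From a Lasso solution to a network.} For each $\phi=(\w,b_1,\dots,b_K)\in\cD_L$ with $z_\phi^*\ne0$, let $\gamma=|z_\phi^*|^{1/L}$ and use one unit with
\[
\W^{(i,1)}=\gamma\w,\qquad w^{(i,l)}=\gamma,\qquad b^{(i,l)}=\gamma^lb_l,\qquad\alpha_i=\sign(z_\phi^*)\gamma .
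\]
Its $l$th layer outputs $\gamma^lh_l$, so it computes $z_\phi^*f_\phi$, and its penalty is $\beta|z_\phi^*|$. Set the remaining units to zero and $\xi=\xi^*$. This network attains the optimal Lasso value, which proves the equivalence.

\emph{Appending an anchor.} Let $\phi\in\cD_L$ and $\phi'=(\phi,-f_\phi(\x_n))$. The $D-1$ independent vectors that pin $\phi$, padded with a zero, lie in $\cV_{L+1}$ and are orthogonal to $\phi'$. Opening the absolute values in $f_{\phi'}(\x_n)=0$ gives one more such vector. Its last coordinate is $\pm1$, so it is independent of the others, and $\phi'$ is pinned.
\end{proof}

\section{$3$-layer features}\label{app:three}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By \eqref{eq:vol}, the first line of \eqref{eq:three} equals
\begin{equation}\label{eq:W}
f_j(\x)=\big||(\x-\ba)\w|-|(\bp-\ba)\w|\big| .
\end{equation}
The second line follows from $\big||s|-|t|\big|=\min\{|s-t|,|s+t|\}$. Repeated columns affect neither the Lasso value nor the reconstruction. By Theorem~\ref{thm:deep}, it therefore remains to show that the functions \eqref{eq:W} are exactly the $f_\phi$ with $\phi\in\cD_3$. Note that $\cV_3$ consists of $e_1,\dots,e_d$ and the vectors $(\x_n,1,s)$ with $s\in\{-1,0,1\}$.

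Let $\phi=(\w,b_1,b_2)$ be pinned. Then $b_2=-|\bp\w+b_1|$ for some sample $\bp$, so $\phi\perp(\bp,1,\epsilon)$ for a sign $\epsilon$. Also $\phi\perp(\bq,1,s)$ for some sample $\bq$ and some $s\in\{0,-\epsilon\}$. Otherwise $(\mathbf{0},-\epsilon,1)$ would be orthogonal to the vectors that pin $\phi$, hence parallel to $\phi$, although $\w\ne0$. Put $\ba=\bq$ if $s=0$, and $\ba=(\bp+\bq)/2$ if $s=-\epsilon$. These two members of $\cV_3$ span a plane $P\perp\phi$ that contains
\[
\bt_0=(\ba,1,0),\qquad\bt_\epsilon=(\bp,1,\epsilon),\qquad\bt_{-\epsilon}=(\reflect{\bp}{\ba},1,-\epsilon).
\]
Subtract from each lifted sample the one of these three vectors with the same last coordinate. This shows that, modulo $P$, the members of $\cV_3$ are exactly the vectors $(\bu,0,0)$ with $\bu\in\cU$. Since $P$ is complementary to $\R^d\times\{(0,0)\}$,
\begin{equation}\label{eq:rank}
\operatorname{rank}(\cV_3\cap\phi^\perp)=2+\operatorname{rank}(\cU\cap\w^\perp).
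\end{equation}
The left side is $d+1$. So $\w$ is, up to sign, the normalized cross product of $d-1$ independent members of $\cU$. As $\phi\perp\bt_0$ means $b_1=-\ba\w$, the function $f_\phi$ has the form \eqref{eq:W}.

Conversely, given $j$, take $\phi=(\w,-\ba\w,-|(\bp-\ba)\w|)$ and $\epsilon=\sign((\bp-\ba)\w)$. Then $f_\phi=f_j$ vanishes at $\bp$, and $\phi$ is orthogonal to $\bt_0$ and $\bt_{\pm\epsilon}$. Their span is again spanned by two members of $\cV_3$, because $\ba$ or $\reflect{\bp}{\ba}$ is a sample. So \eqref{eq:rank} holds, and $\phi$ is pinned.
\end{proof}

\section{Deep features with higher order reflections}\label{app:sym}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(a)]
Fix $\x$. We fold the anchors toward $\x$. The claim is that for each $l\in\{0,\dots,K\}$ there are a sign $s$ and points $\bp_1,\dots,\bp_K$ of level at most $l$ such that
\[
h_l(\x)-h_l(\ba_i)=s\,(\x-\bp_i)\w\qquad\text{for all }i\in[K].
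\]
For $l=0$, take $s=1$ and $\bp_i=\ba_i$. Given the claim for $l<K$, let $\bc=\bp_{l+1}$. Since $b_{l+1}=-h_l(\ba_{l+1})$,
\begin{equation}\label{eq:fold}
h_{l+1}(\x)=|(\x-\bc)\w|,\qquad h_{l+1}(\ba_i)=|(\bp_i-\bc)\w| .
\end{equation}
Choose a closed side of $\cH_\bc$ that contains $\x$, and replace each $\bp_i$ outside it by $\reflect{\bp_i}{\bc}$. This preserves \eqref{eq:fold}, and all its absolute values now open with the same sign. Subtracting proves the claim for $l+1$.

By \eqref{eq:fold}, the zeros of $h_1,\dots,h_K$ lie on the finitely many planes $\cH_\bc$ with $\bc$ of level at most $K-1=L-2$. Away from these zeros, the feature is locally affine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(b) and (c)]
Place the samples on the first coordinate axis and take $\w=e_1$. This reduces the problem to $d=1$. Call $c\in\mathbb{Z}^K$ \emph{admissible} if there are signs $s_{lj}$, with all $s_{l1}=1$, such that $\sum_{l\ge j}s_{lj}c_l=1$ for every $j\in[K]$.

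Given an admissible $c$, let $\tau_j=\pi^{-j}$. Take the $K$ samples $x_l=\sum_{j\le l}s_{lj}\tau_j$ and the biases $b_l=-\tau_l$. Each $\tau_j$ exceeds the sum of the later ones, so $h_l$ vanishes at every point $\tau_1\pm\tau_2\pm\cdots\pm\tau_l$. Hence $h_K$ belongs to the sub-library, with anchors $x_1,\dots,x_K$. It has a zero, and thus a breakpoint, at $\sum_j\tau_j=\sum_lc_lx_l$. The samples are linearly independent over $\mathbb{Q}$. A reflection therefore equals this breakpoint exactly when its vector of integer coefficients is $c$.

(b) Let $T_l(u)=2x_l-u$ and $Q=T_1\circ\cdots\circ T_{K-3}$. Then $Q(u)=2S+(-1)^{K-3}u$, where $S=\sum_{l\le K-3}(-1)^{l-1}x_l$. Consider the reflection
\begin{align*}
Q\big(2\,Q(T_{K-2}(x_{K-1}))-x_K\big)&=6S+4x_{K-2}-2x_{K-1}-x_K&&\text{if $K$ is odd},\\
Q\big(2\,T_{K-2}(Q(x_{K-1}))-x_K\big)&=6S-4x_{K-2}-2x_{K-1}+x_K&&\text{if $K$ is even}.
\end{align*}
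It has order $2(K-3)+2=2(L-3)$. Its coefficients sum to $1$ and have absolute values $6,\dots,6,4,2,1$. They are admissible, because $1=2-1=4-2-1=-6+4+2+1$ and further sixes cancel in pairs. On the other hand, a reflection of order $k$ is a sum of $k+1$ terms $\pm2^ix_l$, and a coefficient $\pm6$ needs at least two terms. So any representation has $k+1\ge2(K-3)+3$, that is, $k\ge2(L-3)$.

(c) Here $K=57$. Set $(c_{57},c_{56},\dots,c_{30})=(1,2,\dots,2^{27})$. For $j=29,\dots,2$ in turn, let $c_j$ be any number of the form $1\pm c_{j+1}\pm\cdots\pm c_{57}$. Varying the last $28$ signs gives $2^{28}$ different values at each step. Finally, choose $c_1$ so that the coordinates sum to $1$. This produces at least $2^{28\cdot28}=2^{784}$ admissible vectors.

Reflections of order $2(L-3)=110$ have at most $57\cdot114^{110}<2^{777}$ coefficient vectors. This count includes all lower orders, since $\reflect{x_l}{x_l}=x_l$. So some admissible vector is not among them.
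\end{proof}

\end{document}
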